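# First Word, Last Word or Word Counts Give the Optimal Constant-Depth Exponent on Generic Varying-Tree Languages, Unless TC⁰ = NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

A sentence arrives without its parse tree. How much of its meaning can a network of fixed depth recover? We study probabilistic context-free grammars of uniform depth $L$ in which each node draws its number of children from an aperiodic law, independently of its symbol. We assume two nondegeneracy conditions, which hold whenever all rules have positive probability. When every level uses the same rules, three eigenvalues determine a number $\rho$ with the following properties. *(i)* Reading the first word, reading the last word or counting words predicts the root with advantage at least $\min(1,\rho)^{L+o(L)}$. *(ii)* No polynomial-size, constant-depth threshold circuits improve this exponent, unless nonuniform $\mathsf{TC}^0=\mathsf{NC}^1$. *(iii)* If $\rho<1$, the same collapse follows from locating the first top-level constituent boundary with constant probability. Hiding the tree can be the sole source of this hardness. We give a grammar on which one majority vote is 99% accurate when the unlabeled tree is supplied, and depth $O(L)$ is exact without it, yet any constant advantage from the sentence alone is $\mathsf{NC}^1$-hard. Hardness of beating chance also holds for almost every varying-tree Random Hierarchy Model with fixed rule densities and a large vocabulary.

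## 1. Introduction

Why language processing should need depth is a basic question for both linguistics and machine learning. The usual answer is that a reader has to parse: words are grouped into phrases, these into larger phrases, and each step waits for the one before. Yet statistical shortcuts often work without any parsing. A theory should say how far shortcuts can go.

Synthetic grammars make the question precise. In the Random Hierarchy Model (RHM) of Cagnetta et al. (2024), a class label generates a sentence through $L$ levels of random rules on a fixed tree. Parley, Cagnetta and Wyart (2026) let the tree vary from sentence to sentence, so that the spans of the latent symbols are unknown. They infer the rules from correlations with the root, and argue that efficient classification requires depth and amounts to parsing. That last argument is carried over from fixed trees. It leaves open what an arbitrary shallow network can do, and whether hiding the tree has any computational cost of its own.

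### 1.1 Our contribution

We work with grammars whose arities are random, aperiodic and independent of the symbols, under the nondegeneracy conditions of Section 2.2. Complexity classes are nonuniform.

(i) For grammars with the same rules at every level, we determine the optimal exponent of the advantage of constant-depth networks, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$ (Theorem 1). It is attained by the first word, the last word or the word counts. The hardness half also holds when the rules change from level to level within a finite set.

(ii) Below the threshold where counting works, we prove unconditionally that typical sentences encode arbitrary Boolean formulas of depth proportional to $L$ (Theorem 2). In this regime, finding the first top-level boundary is $\mathsf{NC}^1$-hard. Also, with no complexity assumption, one-hidden-layer ReLU networks of stretched-exponential width and weights stay at chance-level cross-entropy.

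(iii) We construct a grammar that is easy when the tree is shown and hard when it is hidden, although the sentence determines the tree (Theorem 9). We also prove hardness for the varying-tree RHM with fixed rule densities and a large vocabulary (Theorem 10).

### 1.2 Previous works

**Broadcasting on known trees.** The Kesten–Stigum bound (Kesten & Stigum, 1966) marks where the root can be inferred from leaf counts (Mossel & Peres, 2003) or from very noisy leaves (Janson & Mossel, 2004). Below it, low-degree polynomials fail (Koehler & Mossel, 2022; Huang & Mossel, 2025). Closest to us, Moitra, Mossel and Sandon (2020) used Barrington's (1989) theorem to build a 16-label process with $\mathsf{NC}^1$-hard root detection, and conjectured hardness everywhere below the bound. We borrow their plan of letting nodes carry functions that become simpler down the tree. These lower bounds hold for an observer who knows the tree. They cannot give Theorem 9, where such an observer has an easy task.

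**Networks and grammars.** Jerad et al. (2026) and Nandakumar et al. (2026) construct transformers for context-free languages, and Ren et al. (2026) prove learnability of the fixed-tree RHM. We ask instead what no shallow network can do on typical sentences.

**Secret sharing.** Theorem 2 is a local randomized encoding in the sense of Applebaum, Ishai and Kushilevitz (2006), with an output law prescribed by the grammar. Our handling of errors follows the random-probing view of leakage (Ishai, Sahai & Wagner, 2003; Duc, Dziembowski & Faust, 2014). Condition (P2) below is the absence of abelian embeddings studied by Bhangale, Khot and Minzer (2022). Lemma C.1 adapts the notion of a trade from design theory.

## 2. Varying-Tree Grammars

### 2.1 Generative Model

Let $\Sigma=\{1,\dots,v\}$ with $v\ge2$. Fix an *arity law* $(p_s)$ whose support is a finite set of integers $s\geq2$. We require it to be aperiodic: the differences between its arities have greatest common divisor one. Write $\bar s$ for the mean arity and $s_*$ for the largest.

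**Definition (Varying-tree grammar).** A *rule table* $R$ gives a law $R_s(a,\cdot)$ on $\Sigma^s$ for every symbol $a$ and arity $s$. A *grammar of depth $L$* is a list of tables $R^{(1)},\dots,R^{(L)}$. Generation starts from a root symbol $a$. At step $\ell$, each current symbol $b$ independently draws an arity $s$ and is replaced by a word drawn from $R_s^{(\ell)}(b,\cdot)$. The final word is the *sentence*, and its law is $\mu_a$.

The *shape* of a derivation is its unlabeled ordered tree. Its law does not depend on the root symbol.

Unless stated otherwise, all tables belong to a fixed finite set $\mathcal G$. Constants may depend on $\mathcal G$ and $(p_s)$, but not on $L$. The grammar is *homogeneous* if $\mathcal G$ has one element.

### 2.2 Nondegeneracy

The *position matrix* $P_{j,s}(a,b)$ of a table is the probability that child $j$ carries $b$, given parent $a$ and arity $s$. We assume the following.

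- **(A1) Mixing.** For some $k_0$, every product of $k_0$ position matrices of tables in $\mathcal G$ has positive entries.
- **(A2) Substitution.** Fix any table, arity $s$ and position $j$. Join $b$ to $b'$ if some parent has two rules of positive probability that differ only at position $j$, where they carry $b$ and $b'$. This graph on $\Sigma$ is connected.

By (A1), all products of at least $k_0$ position matrices have entries at least some $c_0>0$. Both conditions hold if all rule probabilities are positive, and hence for Lebesgue-almost every table. Theorem 10 shows that typical RHM tables satisfy them too.

### 2.3 Notation & Task

Each table defines three matrices,
$$M=\sum_sp_s\sum_{j\le s}P_{j,s},\qquad M_{\rm first}=\sum_sp_sP_{1,s},\qquad M_{\rm last}=\sum_sp_sP_{s,s}.$$
They act on the space $V_0$ of complex row vectors with zero sum. Let $\theta,\lambda_{\rm first},\lambda_{\rm last}$ be their spectral radii on $V_0$. If $\mathcal G$ has several tables, use the joint spectral radius, that is, the growth rate of the largest norm of a $k$-fold product. Set
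$$\boxed{\ \rho=\max\left\{\lambda_{\rm first},\ \lambda_{\rm last},\ \theta/\sqrt{\bar s}\right\}.\ }$$
Condition (A1) gives $\lambda_{\rm first},\lambda_{\rm last}<1$ and $\theta<\bar s$. So $\rho<1$ exactly when $\theta^2<\bar s$.

A *test* $T$ consists of one circuit for each sentence length, with one-hot inputs and one output bit. Its *advantage* is
$$\alpha(T)=\max_{a,b}|\mu_a(T=1)-\mu_b(T=1)|.$$
For a uniform root, a classifier with accuracy $1/v+\alpha$ gives a test with advantage at least $\alpha$. Conversely, a test with advantage $\alpha$ gives accuracy $(1+\alpha)/v$.

A family of threshold circuits indexed by $L$ is *shallow* if it has bounded depth and size $e^{O(L)}$, which is polynomial in the sentence length. The circuits may depend arbitrarily on the grammar. They include fixed-depth transformers of logarithmic precision (Merrill & Sabharwal, 2023). Boolean formulas have fan-in two.

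## 3. The Constant-Depth Limit

**Theorem 1 (Three simple tests attain the optimal exponent).** *Assume (A1) and (A2).*

*(a) For a homogeneous grammar, there is a shallow family of tests with*
$$\liminf_{L}\alpha(T_L)^{1/L}\ge\min(1,\rho).$$
*Each test reads only the first token, only the last token, or only the symbol counts. If $\theta^2>\bar s$, the counts give an advantage bounded away from zero.*

*(b) Let $\rho<r<1$, and choose for each $L$ any depth-$L$ grammar from $\mathcal G$. If a shallow family has $\alpha(T_L)\ge r^L$ for all large $L$, then $\mathsf{TC}^0=\mathsf{NC}^1$.*

Thus, for a homogeneous grammar and assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$,
$$\max_{(T_L)\text{ shallow}}\ \liminf_L\ \alpha(T_L)^{1/L}=\min(1,\rho).$$

Part (b) comes from an unconditional statement about the data. Call a map from bit strings to $\Sigma^d$ *$D$-local* if each output token depends on at most $D$ bits. For a random local map, the length $d$ may depend on the draw but not on the input.

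**Theorem 2 (Typical sentences encode formulas).** *Assume (A1), (A2) and $\rho<r<1$. There are $c>0$ and $D$ such that, for large $L$ and every depth-$L$ grammar from $\mathcal G$, there are laws $\nu_a$ with*
$$\mu_a\ge(1-r^L)\,\nu_a$$
*and the following property. For every formula $F$ of depth at most $cL$ and all $a_0,a_1\in\Sigma$, some random $D$-local map $\Phi$ satisfies $\Phi(u)\sim\nu_{a_{F(u)}}$ for every input $u$.*

*Proof of Theorem 1(b).* Apply Theorem 2 with some $r_1\in(\rho,r)$, and let $a_0,a_1$ attain the advantage $\alpha$. For large $L$, the probabilities that $T_L$ accepts $\nu_{a_0}$ and $\nu_{a_1}$ differ by at least $\alpha-2r_1^L\ge\alpha/3$.

Let $F$ have depth at most $cL$ and $n\le2^{cL}$ variables. Take $O(n/\alpha^2)$ independent copies of $T_L\circ\Phi$ and threshold their sum. By Hoeffding's inequality and a union bound over inputs, some choice of the copies computes $F$ everywhere. This circuit has size $e^{O(L)}$ and at most three more layers than $T_L$. Every $\mathsf{NC}^1$ language has formulas of logarithmic depth, so we may take $L$ logarithmic in its input length. ∎

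Two further consequences are proved in Appendix E. Both assume (A1), (A2) and $\rho<1$.

**Corollary 3 (Parsing).** *There is $\gamma>0$ with the following property. If a shallow family outputs the span length of the root's first child with probability at least $e^{-\gamma L}$ for all large $L$, then $\mathsf{TC}^0=\mathsf{NC}^1$.*

**Corollary 4 (One hidden layer).** *For each $r\in(\rho,1)$ there is $\gamma>0$ such that the following holds for large $L$. Let a network with one hidden ReLU layer compute logits from the zero-padded one-hot sentence. If its width, weights and biases are at most $\exp(2^{\gamma L})$ in absolute value, its cross-entropy for a uniform root is at least $\ln v-r^L$.*

### 3.1 Mechanism

The proof of Theorem 2 has four ingredients. We assume (A1) and (A2) throughout.

**Position is blurred.** A *block* $B$ is a list of consecutive tables. Let $B_a^N$ be the law of the word it generates from $a$, conditioned on its length $N$ but not on its shape. Define the root-to-token signal
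$$\sigma(B)=\max_{a,b}\ \mathbb E_N\sum_{i\le N}\big\|B_a^N(x_i=\cdot)-B_b^N(x_i=\cdot)\big\|_1^2.$$

**Proposition 5 (Root-to-token signal).** *If $\rho<r<1$, then $\sigma(B)\le r^{2k}$ for all blocks of $k$ levels, once $k$ is large.*

This is where the hidden tree matters. Heuristically, a token at distance $\bar s^{\,j}$ from the left end descends from first children through the top $k-j$ levels. Its path through the bottom $j$ levels is averaged out by the random lengths of the preceding phrases. Tokens at this distance contribute about $\lambda_{\rm first}^{2(k-j)}(\theta^2/\bar s)^j$ in total, which is largest at $j=0$ or $j=k$. The proof is in Appendix B.

**Long blocks share a secret.** Let $e(x)\in\{0,1\}^{N\times v}$ be the one-hot encoding of $x\in\Sigma^N$.

**Definition (Perfect scheme).** Laws $(\nu_a)_{a\in\Sigma}$ on $\Sigma^N$ form a *perfect scheme* if:

- **(P1)** the mean of $e(x)$ under $\nu_a$ does not depend on $a$;
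- **(P2)** for every $b$ and every $x\in\Sigma^N$, the vector $e(x)$ is an integer combination of the vectors $e(y)$ with $y\in\operatorname{supp}\nu_b$.

**Proposition 6 (Long blocks are nearly perfect).** *Let $\rho<1$ and $0<\eta<1$. For all large $k$ and every $k$-level block $B$, the following holds with probability at least $1-\eta$ over $N$. Some perfect scheme on $\Sigma^N$ satisfies $B_a^N\ge(1-\eta)\nu_a$ for all $a$.*

**Sharing simplifies functions.** Suppose a node carries a function $f(u)$ of an input $u\in\{0,1\}^{\mathbb N}$. A perfect scheme can be sampled so that every child carries a simpler function. Call a family of $\Sigma$-valued functions *closed* if it is preserved by composition with maps $\Sigma\to\Sigma$.

**Proposition 7 (Perfect schemes unfold formulas).** *For any finite set of perfect schemes, there are integers $D,J$ and closed families $\mathcal F_0,\mathcal F_1,\dots$ such that:*

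1. *functions in $\mathcal F_0$ depend on at most $D$ bits;*
2. *$\mathcal F_{Jt}$ contains $u\mapsto a_{F(u)}$ for all $a_0,a_1$ and all formulas $F$ of depth at most $t$;*
3. *for each scheme $\nu$ in the set and each $f\in\mathcal F_{q+1}$, there are random $f_1,\dots,f_N\in\mathcal F_q$ with $(f_1(u),\dots,f_N(u))\sim\nu_{f(u)}$ for every $u$.*

Propositions 6 and 7 are proved in Appendix C.

**Errors do not accumulate.** The approximation in Proposition 6 fails at a small fraction of the nodes. We treat a failure as revealing that node's symbol, and show that these revelations say little about higher nodes.

An *observation channel* $\Lambda$ assigns to each symbol $a$ a law $\Lambda_a$ on a finite set. Put
$$h(\Lambda)=\max_{a,b}\sum_o\Big(\sqrt{\Lambda_a(o)}-\sqrt{\Lambda_b(o)}\Big)^2.$$
The channel $B\odot\Lambda$ generates a word with $B$. It reports the length of the word and an independent $\Lambda$-observation of each symbol.

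**Proposition 8 (Leakage contracts).** *For a block of $k\ge k_0$ levels, there is $C_B$ such that, for every $\Lambda$,*
$$h(B\odot\Lambda)\le\frac{4\sigma(B)}{c_0}\,h(\Lambda)+C_B\,h(\Lambda)^2.$$
*For any $k$-level block, even without (A1) and (A2), $h(B\odot\Lambda)\le s_*^k\,h(\Lambda)$.*

This is a block version of the linearization of Janson and Mossel (2004). Appendix D proves it and assembles Theorem 2.

## 4. Two Test Cases

### 4.1 Hardness caused only by the hidden tree

**Theorem 9.** *There is a homogeneous grammar with two symbols that satisfies (A1) and (A2) and has the following properties.*

1. *If each token is annotated with its path in the shape, a shallow circuit recovers the root with probability at least $0.99$ for every $L$. It takes one majority vote, with signs determined by the paths.*
2. *From the sentence alone, threshold circuits of depth $O(L)$ and size $e^{O(L)}$ recover the whole derivation without error.*
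3. *$\rho<1$, so Theorem 1(b) and Corollaries 3 and 4 apply.*

The annotation in item 1 is independent of the label. By item 2, it adds no information to the sentence. Its only use is to save the work of parsing.

### 4.2 The varying-tree RHM

In the model of Parley et al. (2026), the arities are 2 and 3. For each $s$, every parent has $m_s=f_sv^{s-1}$ equally likely rules. The $vm_s$ right-hand sides are drawn uniformly from $\Sigma^s$ without replacement.

**Theorem 10.** *Fix $f_2,f_3\in(0,1]$ and $p_2\in(0,1)$, and let $v$ be large.*

*(a) There is a set $\mathcal G$ of tables, of probability $1-o_v(1)$, that satisfies (A1), (A2) and $\rho\le\sqrt3\,v^{-1/5}$.*

*(b) Draw $R^{(1)},R^{(2)},\dots$ independently, with no conditioning, and let the depth-$L$ grammar use the first $L$ tables. For some $r<1$, the conclusions of Theorems 2 and 1(b) hold almost surely.*

Both theorems are proved in Appendix F.

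## 5. Conclusion

On a fixed tree, a token's position identifies its path to the root, and a linear classifier can exploit this. A varying tree erases that information everywhere except near the two ends. For the grammars studied here, what remains to shallow networks is set by three eigenvalues, and improving on the resulting exponent is as hard as evaluating arbitrary formulas. This gives a precise form to the view of Parley et al. that parsing calls for depth. It holds regardless of the training method or the amount of data.

## Limitations

The bounds for general shallow circuits assume $\mathsf{TC}^0\neq\mathsf{NC}^1$. The constants are poor, so the results say nothing about experiments at $L=2$ or $3$. When $\theta^2>\bar s$, we do not determine the best constant accuracy.

For the RHM with independent levels, we prove hardness but no matching exponent. We also do not prove that its label remains recoverable as $L\to\infty$, although the numerics of Parley et al. suggest this at low rule density. Their sample-complexity conjecture is not addressed.

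Symbol-dependent arities and non-uniform depth are not covered. Condition (A2) cannot simply be dropped. If the children are uniform bits whose parity equals the parent, then $\rho=0$, yet the root is the parity of the sentence.

## References

- Applebaum, B., Ishai, Y., Kushilevitz, E. (2006). Cryptography in NC⁰. *SIAM J. Comput.*
- Babai, L., Nisan, N., Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*
- Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*
- Bhangale, A., Khot, S., Minzer, D. (2022). On approximability of satisfiable k-CSPs: I. *STOC.*
- Cagnetta, F., Petrini, L., Tomasini, U. M., Favero, A., Wyart, M. (2024). How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X.*
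- Dubuc, S., Seneta, E. (1976). The local limit theorem for the Galton–Watson process. *Ann. Probab.*
- Duc, A., Dziembowski, S., Faust, S. (2014). Unifying leakage models: from probing attacks to noisy leakage. *EUROCRYPT.*
- Huang, H., Mossel, E. (2025). Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861.
- Ishai, Y., Sahai, A., Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *CRYPTO.*
- Janson, S., Mossel, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*
- Jerad, S., Svete, A., Hao, S., Cotterell, R., Merrill, W. (2026). Context-free recognition with transformers. arXiv:2601.01754.
- Kesten, H., Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*
- Koehler, F., Mossel, E. (2022). Reconstruction on trees and low-degree polynomials. *NeurIPS.*
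- Merrill, W., Sabharwal, A. (2023). The parallelism tradeoff: limitations of log-precision transformers. *TACL.*
- Moitra, A., Mossel, E., Sandon, C. (2020). Parallels between phase transitions and circuit complexity? *COLT.* arXiv:1904.05483.
- Mossel, E., Peres, Y. (2003). Information flow on trees. *Ann. Appl. Probab.*
- Nandakumar, V., Qu, Q., Thebe, P., Khachariya, S., Liu, T. (2026). An expressivity analysis of hierarchical modelling in deep transformers via bounded-depth grammars. arXiv:2606.17522.
- Parley, J. T., Cagnetta, F., Wyart, M. (2026). Deep networks learn to parse uniform-depth context-free languages from local statistics. *ICML.* arXiv:2602.06065.
- Ren, Y., Dandi, Y., Krzakala, F., Lee, J. D. (2026). Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
- Rota, G.-C., Strang, G. (1960). A note on the joint spectral radius. *Indag. Math.*

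## Appendix A. Sentence lengths and the three simple tests

In the appendices, $c$ and $C$ denote positive constants that may change from line to line. Let $N_l$ be the number of leaves of an $l$-level shape. Put $W_l=N_l/\bar s^{\,l}$ and $\varphi_l(t)=\mathbb Ee^{\mathrm itN_l}$. The following estimates are of a classical kind (Dubuc & Seneta, 1976).

**Lemma A.1.**

1. *For all small $\beta>0$ and all $l$, $\mathbb Ee^{\beta W_l}\le e^{2\beta}$.*
2. *For $l\ge1$ and $|t|\le\pi$, $|\varphi_l(t)|\le\exp(-c\min\{1,t^2\bar s^{\,2l}\})$. If also $|t|\ge\bar s^{\,-j}$ with $1\le j\le l$, then $|\varphi_l(t)|\le\exp(-c2^{l-j})$.*
3. *$\max_n\mathbb P(N_l=n)\le C\bar s^{\,-l}$.*
4. *For each $q$ and all large $l$, the coefficients of any real polynomial $U$ of degree less than $q$ are at most $C_q\,\mathbb E|U(W_l)|$ in absolute value.*

*Proof.* (1) Hoeffding's lemma gives
$$\mathbb E[e^{\beta W_{l+1}}\mid N_l]\le\exp\big(\beta(1+C\beta\bar s^{\,-l})W_l\big).$$
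Iterate down to $W_0=1$. For small $\beta$, the parameter never exceeds $2\beta$.

(2) Since $\varphi_{l+1}=\sum_sp_s\varphi_l^s$, we have $|\varphi_{l+1}|\le|\varphi_l|^2$. The martingale $W_l$ has bounded fourth moments, and $\operatorname{Var}W_l\ge\operatorname{Var}W_1>0$. With $N_l'$ an independent copy of $N_l$, Taylor's formula gives
$$|\varphi_l(t)|^2=\mathbb E\cos\big(t(N_l-N_l')\big)\le1-ct^2\bar s^{\,2l}$$
whenever $|t|\bar s^{\,l}\le t_0$, for a constant $t_0>0$. For larger $|t|$, use $|\varphi_l|\le|\varphi_{l'}|$ with the largest $l'\ge1$ such that $|t|\bar s^{\,l'}\le t_0$. If there is no such $l'$, aperiodicity gives $|\varphi_l(t)|\le|\varphi_1(t)|\le1-c$. This proves the first bound. The second follows by repeated squaring from level $j$.

(3) Use Fourier inversion, and sum the second bound in (2) over the scales of $t$.

(4) The martingale converges almost surely to a limit $W$. By (2), the characteristic function of $W$ vanishes at infinity, so $W$ has no atoms. If the claim failed, compactness and Fatou's lemma would give a nonzero polynomial with $\mathbb E|U(W)|=0$, which is impossible. ∎

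**Proof of Theorem 1(a).** The law of the first token is row $a$ of $M_{\rm first}^L$. An operator norm is at least the spectral radius, so two of these rows are at total variation distance at least $c\lambda_{\rm first}^L$. The last token is treated in the same way.

For the counts, assume $\theta>0$ and choose $Mu=\vartheta u$ with $u\neq0$ and $|\vartheta|=\theta$. The vector $u$ is not constant, because $\theta<\bar s$. Let $Z_l$ be the sum of $u$ over the symbols at level $l$. Then $\mathbb E_aZ_L=\vartheta^Lu(a)$.

Given level $l$, the increment $Z_{l+1}-\vartheta Z_l$ is a sum of $N_l$ independent, bounded, centered terms. By Hoeffding's inequality and Lemma A.1(1), its $L^p$ norm is at most $C_p\bar s^{\,l/2}$. Hence
$$\|Z_L\|_p\le C_pS_L,\qquad S_L=\sum_{l=0}^L\theta^{L-l}\bar s^{\,l/2}.$$
Take $u(a)\ne u(b)$, and let $\alpha$ be the total variation distance between the two laws of the counts. Hölder's inequality gives $\theta^L\le C_p\,\alpha^{1-1/p}S_L$.

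If $\theta^2>\bar s$, then $S_L\le C\theta^L$, so $\alpha\ge c$. Otherwise $S_L\le(L+1)\bar s^{\,L/2}$, and letting $p\to\infty$ gives $\liminf\alpha^{1/L}\ge\theta/\sqrt{\bar s}$.

Threshold gates compute the counts, which take $e^{O(L)}$ values. So any function of the counts has a shallow circuit. ∎

## Appendix B. Root-to-token signal: proof of Proposition 5

Fix $r_1\in(\rho,r)$. For a given shape, let $\Pi(i)$ be the product of the position matrices along the path to leaf $i$. Set $\Pi(i)=0$ beyond the last leaf. For $\delta\in V_0$, write $\delta\Pi$ for the sequence $(\delta\Pi(i))_i$, with the Euclidean norm $\|\cdot\|$.

### B.1 Without conditioning on the length

**Lemma B.1.** *For an $n$-level block with $n\geq1$, a vector $\delta\in V_0$ with $\|\delta\|_1\le2$, and an integer $m\ge0$,*
$$\big\|\mathbb E[W_n^m\,\delta\Pi]\big\|\le C_m\sqrt n\,r_1^n.$$
*The same holds if leaves are numbered from the right.*

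*Proof.* For the table whose children have height $l$, define
$$A_l(z,z')=\sum_sp_s\sum_{j\le s}z^{j-1}(z')^{s-j}P_{j,s}.$$
This matrix preserves $V_0$. Also $A_l(1,1)=M$ and $A_l(0,1)=M_{\rm first}$ for that table.

Subtrees hanging to the left and right of a path are independent. So for complex $\zeta$,
$$\sum_ie^{\mathrm it(i-1)}\,\mathbb E\big[e^{\zeta N_n}\Pi(i)\big]=e^\zeta A_{n-1}(z_{n-1},z'_{n-1})\cdots A_0(z_0,z_0'),\tag{1}$$
where $z_l=\mathbb Ee^{(\zeta+\mathrm it)N_l}$ and $z'_l=\mathbb Ee^{\zeta N_l}$. If $|\zeta|\le\beta\bar s^{\,-n}$, Lemma A.1(1) bounds both $|z_l-\varphi_l(t)|$ and $|z_l'-1|$ by $e^{2\beta}-1$.

A finite set of matrices has an operator norm in which all its members are smaller than any given number above its joint spectral radius (Rota & Strang, 1960). Therefore there is $\epsilon_0>0$ such that, on $V_0$:

- a product of $l$ matrices, each within $\epsilon_0$ of some table's $M$, has norm at most $C(r_1\sqrt{\bar s})^l$;
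- a product of $l$ matrices, each within $\epsilon_0$ of some table's $M_{\rm first}$, has norm at most $Cr_1^l$.

For $|t|\le\pi$, let $j(t)$ be the least $j\in\{1,\dots,n\}$ with $|t|\ge\bar s^{\,-j}$, or $n$ if there is none. Then $|t|\le\pi\bar s^{\,1-j(t)}$.

For $l\le j(t)-l_0$, we have $|\varphi_l(t)-1|\le\pi\bar s^{\,1-l_0}$. For $l\ge j(t)+l_0$, Lemma A.1(2) gives $|\varphi_l(t)|\le\exp(-c2^{l_0})$. Choose $l_0$ large and $\beta$ small. Apart from at most $2l_0$ bounded factors, (1) then consists of one run of each of the two kinds above. Its norm on $V_0$ is at most $Cr_1^n\bar s^{\,j(t)/2}$.

The set $\{t:j(t)=j\}$ has measure at most $2\pi\bar s^{\,1-j}$. Parseval's identity therefore gives
$$\big\|\mathbb E[e^{\zeta N_n}\delta\Pi]\big\|^2\le Cn\,r_1^{2n}\qquad\text{for }|\zeta|\le\beta\bar s^{\,-n}.$$
Cauchy's estimate for the $m$-th derivative at $\zeta=0$ proves the lemma. Numbering from the right replaces $M_{\rm first}$ by $M_{\rm last}$. ∎

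### B.2 Conditioning on the length

The observer knows the total length, which is correlated with the shape. We show that, inside a small subtree, this conditioning acts almost exactly as a polynomial weight.

Let $\Delta=(e_a-e_b)\Pi$ for the $k$-level block, where $e_a,e_b$ are coordinate vectors. Then
$$\sigma(B)\le v\max_{a,b}\mathbb E\big\|\mathbb E[\Delta\mid N]\big\|^2.$$
By Jensen's inequality, conditioning on more information can only increase the right side.

Choose $\epsilon\in(0,1)$ with $s_*^\epsilon r_1^{1-\epsilon}<r$. Put $j=\lfloor\epsilon k\rfloor$ and $n=k-j$, and condition on the shape of the top $j$ levels. There are between $2^j$ and $s_*^j$ nodes at level $j$. We have $\Delta=\sum_w\Delta_w$, where $\Delta_w$ is a translate of $\delta_w\Pi_w$. Here $\Pi_w$ refers to the subtree of $w$, and $\delta_w\in V_0$ is fixed, with $\|\delta_w\|_1\le2$.

Each $w$ has at least $2^{j-1}$ nodes on one side. Suppose that there are $K\ge2^{j-1}$ nodes to its right. The other case is symmetric, since the total length is known and leaves may be numbered from the right.

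Condition also on the lengths of all subtrees to the left of $w$. This fixes the translation. Knowing the total length now means knowing $y=N_w+Z$, where $N_w$ is the length of the subtree of $w$ and $Z$ is an independent sum of $K$ copies of $N_n$. Let $g$ be the mass function of $Z$, and let $P(y)=\mathbb Eg(y-N_w)$. The conditional mean of $\Delta_w$ has norm
$$X_y=\frac{\|\mathbb E[g(y-N_w)\,\delta_w\Pi_w]\|}{P(y)}\le2s_*^{k/2}.\tag{2}$$

Write $\nabla g(y)=g(y-1)-g(y)$. Use Fourier inversion and Lemma A.1(2), splitting at $|t|=K^{-1/4}\bar s^{\,-n}$. For every fixed $q$ this gives
$$\sup|\nabla^qg|\le\sup_{|t|\le\pi}|t|^q|\varphi_n(t)|^K\le K^{-q/4}\bar s^{\,-nq}+\pi^qe^{-c\sqrt K}.$$
By Newton's interpolation formula, for integers $x\geq0$,
$$g(y-x)=U_y(x/\bar s^{\,n})+E_y(x),\qquad\deg U_y<q,\qquad|E_y(x)|\le x^q\sup|\nabla^qg|.$$
Since $K$ grows exponentially in $k$, for large $k$ we get
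$$\mathbb E|E_y(N_w)|\le\tau:=C2^{-\epsilon kq/4}.$$
Choose $q$ so that $s_*^2\,2^{-\epsilon q/4}\le r_1^2$.

Because $g\ge0$, we have $\mathbb E|U_y(N_w/\bar s^{\,n})|\le P(y)+\tau$. By Lemma A.1(4), the coefficients of $U_y$ are at most $C(P(y)+\tau)$. Apply Lemma B.1 to each monomial to obtain
$$X_y\le C\sqrt n\,r_1^n+Cs_*^{k/2}\,\tau/P(y).$$
When the second term is the larger one, bound one factor of $X_y^2$ by (2). There are at most $s_*^k$ values of $y$, so
$$\sum_yP(y)X_y^2\le Cn\,r_1^{2n}+Cs_*^{2k}\tau\le Cn\,r_1^{2n}.$$
Minkowski's inequality over the nodes $w$ now gives $\sigma(B)\le Cs_*^{2j}\,n\,r_1^{2n}$. By the choice of $\epsilon$, this is at most $r^{2k}$ for large $k$. ∎

## Appendix C. Perfect schemes

### C.1 Proof of Proposition 6

Take $k>k_0$, and fix a root symbol $a$ and a possible length $N$. Given any shape, each parent of leaves carries each symbol with probability at least $c_0$.

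**Integer span.** Fix a shape with $N$ leaves and a leaf $i$. For every edge $\{b,b'\}$ of the corresponding graph in (A2), the support of $B_a^N$ contains two words that differ only at $i$, where they carry $b$ and $b'$. By connectivity, the integer span of the encoded support contains the vector that exchanges any two symbols at $i$. This holds for all $i$, so the span contains every $e(x)$. Thus (P2) holds for any laws with the same supports as the $B_a^N$.

**Additive statistics fluctuate.** Let $\psi(x)=\sum_i\psi_i(x_i)$ with $\sum_b\psi_i(b)=0$ for each $i$. Put $\|\psi\|^2=\sum_{i,b}\psi_i(b)^2$. We claim that, under $B_a^N$,
$$\mathbb E|\psi-\mathbb E\psi|\ge c_1\|\psi\|,\tag{3}$$
with $c_1$ independent of $k$, $N$ and $a$.

Condition on the shape and on the symbols of the parents of leaves. Then $\psi$ is a sum of independent terms, one per parent. Let $V$ be its conditional variance, and let $p_{\min}$ be the smallest positive rule probability.

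The squared deviation of each term is at most its variance divided by $p_{\min}$. So the conditional fourth central moment of $\psi$ is at most $(3+1/p_{\min})V^2$. By Hölder's inequality, its conditional mean absolute deviation is at least $c\sqrt V$. Its mean distance from any other constant is at least half of this.

Always $V\le C\|\psi\|^2$. If a parent symbol witnesses an edge $\{b,b'\}$ for leaf $i$, the variance of that parent's term is at least $p_{\min}(\psi_i(b)-\psi_i(b'))^2/2$. Each parent symbol has probability at least $c_0$, so connectivity gives $\mathbb EV\ge c\|\psi\|^2$. Therefore
$$\mathbb E\sqrt V\ge\frac{\mathbb EV}{\sqrt{\sup V}}\ge c\|\psi\|,$$
which proves (3).

**Matching the marginals.** Consider the set
$$\mathcal K_a=\big\{\mathbb E[f(x)e(x)]:\ \mathbb Ef=0,\ |f|\le\eta\big\},$$
with expectations under $B_a^N$. It is compact and convex, and lies in the space of arrays that sum to zero at each position.

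Take for $f$ the centered version of $\frac\eta2\operatorname{sgn}(\psi-\mathbb E\psi)$. By (3), the support function of $\mathcal K_a$ in direction $\psi$ is at least $c_1\eta\|\psi\|/2$. So $\mathcal K_a$ contains the ball of radius $c_1\eta/2$ in that space.

By Proposition 5 and Markov's inequality, the following holds for large $k$ with probability at least $1-\eta$ over $N$. For every $a$, the means of $e(x)$ under $B_1^N$ and $B_a^N$ differ by a vector in this ball. Choose $f_a$ realizing that difference and put $\nu_a=(1+f_a)B_a^N$. These laws satisfy (P1), have unchanged supports, and obey $B_a^N\ge(1-\eta)\nu_a$. ∎

### C.2 Trades

**Lemma C.1.** *For a perfect scheme, all large $K$ and all $a,b$, there are random words $A_1,\dots,A_K,B_1,\dots,B_K$ such that $A_1\sim\nu_a$, each other word has law $\nu_b$, and*
$$\sum_ke(A_k)=\sum_ke(B_k).$$

*Proof.* Let $Y=\operatorname{supp}\nu_b$, and view $\nu_b$ as a vector in $\mathbb R^Y$. Let $H$ be the integer matrix with columns $e(y)$ for $y\in Y$. By (P2), each word $x$ has an integer vector $z(x)$ with $Hz(x)=e(x)$.

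Draw $A_1\sim\nu_a$. By (P1), the vector $\nu_b-\mathbb Ez(A_1)$ lies in $\ker H$. Expand it in a basis of integer vectors of $\ker H$, and round each coefficient randomly, without bias, to a neighboring integer. Add the result to $z(A_1)$. This gives a bounded random integer vector $z$ with $Hz=e(A_1)$ and $\mathbb Ez=\nu_b$. Its entries sum to one.

Let $n$ be a random integer vector with sum $K$, mean $K\nu_b$, and entries within one of their means. To obtain it, lay intervals of lengths $K\nu_b(y)$ end to end and count the points of a uniformly shifted integer lattice in each.

For large $K$, the vector $n-z$ is nonnegative. It has sum $K-1$ and mean $(K-1)\nu_b$. List the words with multiplicities $n$ in uniformly random order as $B_1,\dots,B_K$. List those with multiplicities $n-z$ likewise as $A_2,\dots,A_K$. ∎

### C.3 Proof of Proposition 7

Let $N_*$ bound the lengths of the schemes, and choose one $K$ in Lemma C.1 for all of them.

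A *cube of width $w$* fixes the values of $w$ formal Boolean variables. Consider functions that are constant on each of at most $m$ disjoint cubes of width at most $w$, and take one default value elsewhere. Let $\mathcal F(t,m,w)$ consist of the functions of $u$ obtained from these by substituting formulas of depth at most $t$ for the formal variables. Each such family is closed.

Write $\mathcal F\to\mathcal F'$ if item 3 of the proposition holds with $f\in\mathcal F$ and $f_i\in\mathcal F'$. We give two moves. Each attaches a random word to every assignment of the formal variables, and $f_i$ is the $i$-th letter of that word. In both, $b$ is the default value, and one word $y\sim\nu_b$ is used wherever nothing else is specified.

**Removing a cube.** For $m>N_*$,
$$\mathcal F(t,m,w)\to\mathcal F(t,m-1,w).\tag{4}$$
Let the cubes be $C_j$, with values $a_j$. Attach to $C_j$ a word $x^{(j)}\sim\nu_{a_j}$. For $j\le N$, draw it conditionally on $x^{(j)}_j=y_j$. By (P1), its law is still $\nu_{a_j}$.

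Now $f_i$ takes its default value on $C_i$, so that cube can be dropped from its list. If there were fewer than $m$ cubes, nothing needs to be dropped.

**Reducing the width.** For $w>w_0:=N_*+2K$,
$$\mathcal F(t,N_*,w)\to\mathcal F\big(t,N_*(K^2+K),w-1\big).\tag{5}$$
For each pair of cubes, reserve one variable on which they conflict. In each cube $C$ of width exactly $w$, free $2K+1$ variables that are not reserved for it. Call the enlarged cube $C^+$. The enlarged cubes and the remaining narrower cubes are still disjoint. In particular, the function equals $b$ on $C^+\setminus C$. Attach to each narrower cube one word with the appropriate law.

Now fix $C$, with value $a$, and name its freed variables $\xi_1,\dots,\xi_K,\zeta_1,\dots,\zeta_K,\omega$. Their assignments split $C^+$ into cells of width $w$, which we index by subsets of these variables. After complementing some variables, we may assume that $C$ is the cell $\{\zeta_1,\omega\}$.

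Take words from Lemma C.1. For all $k,l\le K$, attach
$$A_k\ \text{ to }\ \{\zeta_k,\omega\},\qquad B_l\ \text{ to }\ \{\xi_l\},\ \{\xi_l,\zeta_k\},\ \{\xi_l,\zeta_k,\omega\}.$$
Every assignment then receives a word with the correct law.

Fix a position $i$. By Lemma C.1, there is a permutation $\pi$ with $(A_k)_i=(B_{\pi(k)})_i$ for all $k$. Pair up the listed cells as follows.

- If $l=\pi(k)$, pair $\{\zeta_k,\omega\}$ with $\{\xi_l,\zeta_k,\omega\}$, and pair $\{\xi_l,\zeta_k\}$ with $\{\xi_l\}$.
- If $l\ne\pi(k)$, pair $\{\xi_l,\zeta_k\}$ with $\{\xi_l,\zeta_k,\omega\}$.

Each listed cell is used exactly once, and $f_i$ is constant on each of the $K^2+K$ pairs. Paired cells differ in one variable, so their union is a cube of width $w-1$. This proves (5).

**Lowering the formula depth.** A function in $\mathcal F(t,N_*,w_0)$ depends on at most $D=N_*w_0$ formulas of depth at most $t$. For $t\geq1$, it therefore depends on at most $2D$ formulas of depth at most $t-1$. Listing all assignments of these gives
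$$\mathcal F(t,N_*,w_0)\subseteq\mathcal F(t-1,2^{2D},2D).$$
Use (4) until $N_*$ cubes remain. Then use (5) once, use (4) until $N_*$ cubes remain again, and continue. After a number $J$ of moves that does not depend on $t$, we reach $\mathcal F(t-1,N_*,w_0)$.

Set $\mathcal F_{Jt}=\mathcal F(t,N_*,w_0)$, and use the intermediate families for the other indices. Items 1–3 follow. ∎

## Appendix D. Leakage and the encoding theorem

### D.1 Proof of Proposition 8

The law of $N$ does not depend on the root. So the squared Hellinger distance is the average of its values given $N$. The second claim follows from joint convexity and from subadditivity over independent coordinates.

For the first claim, write $h=h(\Lambda)$, $Q=v^{-1}\sum_b\Lambda_b$ and $g_b=\Lambda_b/Q-1$. Then $-1\le g_b\le v-1$, $\sum_bg_b=0$ and $\mathbb E_Qg_b=0$. By convexity,
$$\mathbb E_Qg_b^2\le4v\sum_o\big(\sqrt{\Lambda_b(o)}-\sqrt{Q(o)}\big)^2\le4vh.$$
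Given $N$ and root $a$, the density of the observations with respect to $Q^{\otimes N}$ is
$$\ell_a=\mathbb E_{x\sim B_a^N}\prod_i\big(1+g_{x_i}(o_i)\big).$$
Expand the product. Terms involving different sets of positions are orthogonal, so
$$\mathbb E_{Q^{\otimes N}}(\ell_a-\ell_b)^2\le4vh\sum_i\big\|B_a^N(x_i=\cdot)-B_b^N(x_i=\cdot)\big\|_1^2+C_Bh^2.$$

Call position $i$ exceptional if $\max_b|g_b(o_i)|>1/(2N)$. By Chebyshev's inequality and independence, two or more positions are exceptional with $Q^{\otimes N}$-probability at most $C_Bh^2$. Since $\ell_a\le v^N$, this event contributes at most $C_Bh^2$ to the squared Hellinger distance.

Otherwise there is a position $i$ such that the other $N-1$ factors have product at least $1/2$. Every symbol has probability at least $c_0$ at position $i$, so
$$\ell_a\ge\frac{c_0}2\sum_b(1+g_b(o_i))=\frac{c_0v}2.$$
Hence $(\sqrt{\ell_a}-\sqrt{\ell_b})^2\le(\ell_a-\ell_b)^2/(c_0v)$ on this event. Combine the bounds and average over $N$. ∎

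### D.2 Proof of Theorem 2

A *word channel* $G$ assigns to each symbol $a$ a law $G_a$ on words. For a block $B$, the channel $BG$ generates a word with $B$ and expands its symbols independently with $G$.

Say that $G$ *encodes* $\mathcal F$ if every $f\in\mathcal F$ has a random $D$-local map with $\Phi(u)\sim G_{f(u)}$ for all $u$. Say that it encodes $\mathcal F$ *up to $\epsilon$* if $G_a\ge(1-\epsilon)G'_a$ for all $a$, where $G'$ encodes $\mathcal F$.

Let $E_\epsilon$ be the observation channel that reveals the symbol with probability $\epsilon$ and otherwise erases it. Then $h(E_\epsilon)=2\epsilon$.

**Lemma D.1.** *Let $G$ encode a closed family $\mathcal F$ up to $\epsilon$. For any blocks $B_1,\dots,B_m$, put $\Lambda=B_1\odot(\cdots\odot(B_m\odot E_\epsilon))$. Then $B_1\cdots B_mG$ encodes $\mathcal F$ up to $v\sqrt{h(\Lambda)}$, provided this number is below one.*

*Proof.* Write $G=(1-\epsilon)G'+\epsilon G''$. Generate a word $x$ with $B_1,\dots,B_m$ and mark each position independently with probability $\epsilon$. Expand marked positions with $G''$ and the others with $G'$. This samples $B_1\cdots B_mG$.

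The record $o$ of all block lengths, marks and marked symbols has law $\Lambda_a$. The measure $\min_a\Lambda_a$ has mass at least
$$1-\sum_a\|\Lambda_a-\Lambda_1\|_{\rm TV}\ge1-v\sqrt{h(\Lambda)}.$$
Define a new channel by drawing $o$ from this measure, normalized, then drawing $x$ given $(a,o)$ and expanding as before. It satisfies the required domination.

To encode $f$ with it, draw $o$, and then draw one completion $x^a$ for each $a$. All completions have the same length and the same marked symbols. A marked position is expanded with $G''$ into a word that does not depend on $u$. An unmarked position $i$ carries the function $u\mapsto x_i^{f(u)}$, which lies in $\mathcal F$. Expand it with an independent encoder for $G'$. The concatenation is $D$-local and has the right law. ∎

**Choice of constants.** Fix $r_1\in(\rho,r)$. Apply Proposition 5 with a rate between $\rho$ and $r_1$, and then Proposition 8. There are finitely many blocks of each length, so we obtain $k$ and $h_0\in(0,1)$ such that every $k$-level block satisfies
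$$h(B\odot\Lambda)\le r_1^{2k}\,h(\Lambda)\qquad\text{whenever }h(\Lambda)\le h_0.\tag{6}$$
Put $\eta=h_0/6$. Choose $k_1$ so that Proposition 6 applies to $k_1$-level blocks, and put $N_*=s_*^{k_1}$. Apply Proposition 7 to the finitely many resulting schemes. Finally, choose $m$ with $vr_1^{km}\le\eta/N_*$.

**One round.** Suppose the levels treated so far encode $\mathcal F_q$ up to $3\eta$. Add the next $m$ blocks of $k$ levels above them. Since $h(E_{3\eta})=h_0$, Lemma D.1 and (6) show that the resulting channel $G$ encodes $\mathcal F_q$ up to $\eta/N_*$. Let $G'$ be its encoding part.

Add the next $k_1$ levels as a block $B$. Keep only the good lengths $N$ of Proposition 6, their perfect schemes, and the part $G'$ at each of the $N$ positions. Since $(1-\eta/N_*)^{N}\ge1-\eta$, the channel $BG$ dominates $(1-\eta)^3$ times the following channel: draw a good length, draw a word from its scheme, and expand it with $G'$.

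This channel encodes $\mathcal F_{q+1}$. Indeed, draw $N$, draw $f_1,\dots,f_N$ from Proposition 7, and concatenate independent encoders of the $f_i$. So $BG$ encodes $\mathcal F_{q+1}$ up to $3\eta$.

**Assembly.** Work from the leaves upward. The identity channel encodes $\mathcal F_0$ exactly. By Lemma D.1 with $\epsilon=0$, this remains true after adding any number of levels. Use fewer than $k$ such levels to absorb divisibility constraints.

Perform $J\lfloor cL\rfloor$ rounds, which use at most $cLJ(km+k_1)$ levels. Treat all remaining levels as $k$-level blocks. By Lemma D.1 and (6), the whole grammar encodes $\mathcal F_{J\lfloor cL\rfloor}$ up to
$$v\,r_1^{\,L-cLJ(km+k_1)-k}.$$
For small $c$ and large $L$, this is at most $r^L$. Take $(\nu_a)$ to be the encoding part. ∎

## Appendix E. Proofs of the corollaries

### E.1 Parsing

Fix $r\in(\rho,1)$, and put $\ell=\lfloor\beta L\rfloor$ for a small $\beta>0$. Let $n$ be the number of nodes at level $\ell$, and let $I$ be the number of these below the root's first child. The correct output is the total length of the first $I$ subtrees at that level.

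Consider a modified experiment in which every level-$\ell$ symbol is replaced by the symbol $1$ before generation continues. Given $n$, the subtrees are now independent of $I$. Any output is correct for at most one value of $I$. So the success probability is at most
$$\sum_y\max_x\mathbb P(I=x,\ n=y)\le C\bar s^{\,-\ell/2}.$$
To see the inequality, note that each term is at most $C\bar s^{\,-2\ell}$, by Lemma A.1(3) applied to the first two children of the root. Also, $n>\bar s^{\,3\ell/2}$ has probability at most $\bar s^{\,-\ell/2}$.

Take $\gamma<\frac\beta2\ln\bar s$. If the true success probability is at least $e^{-\gamma L}$, the two experiments differ by at least $\bar s^{\,-\ell/2}$ for large $L$. Replace the level-$\ell$ symbols one at a time. Some replacement changes the success probability by at least $\bar s^{\,-\ell/2}s_*^{-\ell}$.

Fix the top $\ell$ levels and all other subtrees so as to preserve this gap. The correct output is now determined by the length of the remaining subtree. So checking success is a shallow test for a grammar of depth $L-\ell$. For small $\beta$, its advantage exceeds $r^{L-\ell}$. Since $L-\ell$ takes every large integer value, Theorem 1(b) applies. ∎

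### E.2 One hidden layer

We use the bound of Babai, Nisan and Szegedy (1992), which comes from $k$ applications of Cauchy–Schwarz. Let $u_1,\dots,u_k$ be independent and uniform in $\{0,1\}^n$, and let $F=\bigoplus_{j\le n}\prod_{l\le k}u_{l,j}$. If each complex function $g_l$ is bounded by one and does not depend on $u_l$, then
$$\Big|\mathbb E\,(-1)^F\prod_lg_l\Big|\le\beta:=e^{-n/4^k}.$$

Apply Theorem 2 with $r_1\in(\rho,r)$. Take $k=D+1$ and $n=2^{\lfloor cL\rfloor-D}$, so that $F$ has depth at most $cL$.

Let $\psi$ be a real affine function of the one-hot input. Each token of $\Phi(u)$ misses some $u_l$, so $e^{\mathrm i\psi(\Phi(u))}$ is a product of the above form. The bound also gives $|\mathbb E(-1)^F|\le\beta$. Hence, for all $a,b$,
$$\big|\mathbb E_{\nu_a}e^{\mathrm i\psi}-\mathbb E_{\nu_b}e^{\mathrm i\psi}\big|\le4\beta.$$
On $[-A,A]$, the ReLU is a trigonometric series whose coefficients have absolute sum $O(A)$. To see this, extend it to a continuous, piecewise linear, periodic function and rescale. So for $\gamma<c$, the mean of each logit under $\nu_a$ is independent of $a$, up to an error $\beta\exp(O(2^{\gamma L}))=o(r_1^L)$.

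Cross-entropy is convex in the logits, and constant logits have average loss at least $\ln v$. The loss under the laws $\nu_a$ is therefore at least $\ln v-o(r_1^L)$. The loss is nonnegative and $\mu_a\ge(1-r_1^L)\nu_a$, which proves the claim. ∎

## Appendix F. Proofs for the test cases

### F.1 Proof of Theorem 9

For large $s$, there is $w\in\{\pm1\}^s$ with two properties:

- $|\sum_jw_j|\le\sqrt s/2$;
- for every shift $1\le t\le(s+1)/2$, the products $w_jw_{j+t}$ with $j\le s-t$ take each sign at least four times.

Indeed, a uniform $w$ has the first property with probability bounded below. For each shift, the products are independent uniform signs, so the second property fails with exponentially small probability.

Let $w'=(w,+1)$. The arities are $s$ and $s+1$, with equal probability. A symbol $a\in\{\pm1\}$ produces $aw$ or $aw'$ accordingly. Then one position or none is flipped, uniformly among these options.

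The position matrices are positive, and the optional flips give (A2). On $V_0$, the matrix $P_{j,s'}$ multiplies by $w'_j(1-2/(s'+1))$. So $\theta\le\sqrt s/2+1<\sqrt{\bar s}$, which proves item 3.

For item 1, multiply each symbol by the product of the signs $w'_j$ along its path. A shallow circuit can compute these products from the annotation. After this change, every child equals its parent except for the flipped one.

The children of $+1$ now have a sum in $[s-2,s+1]$, with mean $\vartheta\ge s-2$ and variance at most $9/4$. The sum of the corrected tokens, divided by $\vartheta^L$, has mean equal to the root. Its variance is at most
$$\frac94\sum_{l\ge0}\bar s^{\,l}\,\vartheta^{-2l-2}=O(s^{-2}).$$
Chebyshev's inequality gives item 1.

For item 2, consider a window of length $s$ at any level. If it starts where a production starts, it is within Hamming distance one of $aw$, where $a$ is the parent.

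Otherwise, ignoring flips, it overlaps one copy of $\pm w$ at a shift between $1$ and $(s+1)/2$. This copy comes either from the production it starts in or from the next one. The unflipped window is thus at distance at least four from both $w$ and $-w$. The window contains at most two flips, so its actual distance from both is at least two.

Hence production boundaries and parent symbols are determined locally. Packing the parents into consecutive positions requires only counting. Each level is therefore decoded in constant depth and polynomial size. ∎

### F.2 Proof of Theorem 10(a)

Call a table *regular* if it satisfies (A2) and each position matrix $P$ has:

- all column sums at least $1/2$;
- Euclidean operator norm at most $v^{-1/5}$ on $V_0$.

Let $\mathcal G$ be the set of regular tables. The bound on $\rho$ is immediate. In a product of six position matrices, the average row has entries at least $1/(64v)$, and any two rows differ by at most $\sqrt2\,v^{-6/5}$. So for large $v$, (A1) holds with $k_0=6$ and $c_0=1/(128v)$.

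It remains to show that a random table is regular with probability $1-o(1)$. Fix an arity and a position, and write $m=fv^{s-1}$.

**Column sums.** Each column sum, multiplied by $m$, is hypergeometric with mean $m$. It falls below $m/2$ with probability at most $e^{-m/8}$.

**Norm.** Let $E_a$ be row $a$ of $P$ minus the uniform vector. The squared norm of $P$ on $V_0$ is at most
$$\max_a\|E_a\|^2+\Big(\sum_{a\ne b}\langle E_a,E_b\rangle^2\Big)^{1/2}.$$
An entry of $P$ exceeds $v^{-1/2}$ with probability at most $(e/\sqrt v)^{m/\sqrt v}$. So the first term is at most $v^{-1/2}$ with high probability.

Given the rules of $a$, the product $\langle E_a,E_b\rangle$ is an average of $m$ values sampled without replacement from the other $v^s-m$ tuples. This population has mean $-m\|E_a\|^2/(v^s-m)$ and mean square at most $2\|E_a\|^2/v$. Since $\|E_a\|\le1$ and $\mathbb E\|E_a\|^2\le1/m$,
$$\mathbb E\langle E_a,E_b\rangle^2\le\frac4{mv^2}+\frac2{m^2v}=O(v^{-3}).$$
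By Markov's inequality, the second term is at most $v^{-0.45}$ with high probability. The total is then below $v^{-2/5}$.

**Connectivity.** Independently assign each tuple to each possible parent with probability $f/(2v)$, and otherwise to no parent. With high probability, no parent receives more than $m$ tuples. On that event, complete the table uniformly at random. By symmetry among tuples, the result has the RHM law. Adding rules preserves connectivity, so it suffices to treat the independent assignment.

Fix $v$ contexts, meaning values of the other $s-1$ positions. Each symbol then has a row of $v$ tuples, and the rows are independent. With high probability, every row has at least $fv/4$ assigned tuples.

Given two such rows $b,b'$, choose disjoint sets of $\lfloor fv/8\rfloor$ contexts, assigned in $b$ and in $b'$ respectively. Each other row independently matches a parent of $b$ in the first set and a parent of $b'$ in the second, with probability at least some $c_f>0$. So $b$ and $b'$ lack a common neighbor with probability at most $(1-c_f)^{v-2}$. A union bound finishes the proof. ∎

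### F.3 Proof of Theorem 10(b)

Extend the tables to a two-sided independent sequence, and cut it into blocks of six levels. For a block of regular tables, conditioning on the shape gives $\sigma(B)\le2\cdot3^6\,v^{-7/5}$. Thus $4\sigma(B)/c_0\le1/4$ for large $v$.

By Proposition 8, there is $h_0\in(0,1)$ such that each such block multiplies $h$ by at most $1/2$ when $h\le h_0$. Every block multiplies $h$ by at most $3^6$. Give a block weight $1/2$ if all its tables are regular, and weight $3^6$ otherwise. For large $v$, the mean log-weight is below $\ln(2/3)$.

Choose $\eta$, $k_1$, $N_*$ and the families $\mathcal F_q$ as in Appendix D.2 for the regular tables, with $k_1$ a multiple of six. Call a block boundary *safe* if both of the following hold:

- the $k_1$ tables below it are regular;
- for every $m\ge1$, the $m$ blocks above it have weight product at most $(2/3)^m$.

These events are independent. A random walk with negative drift stays nonpositive with positive probability, so a boundary is safe with positive probability. By the ergodic theorem, safe boundaries almost surely have positive density.

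Choose $m_0$ with $v(2/3)^{m_0/2}\le\eta/N_*$. For small $c$ and large $L$, select $J\lfloor cL\rfloor$ safe boundaries between levels $L/2$ and $L-k_1$, at least $6m_0+k_1$ levels apart. Run the argument of Appendix D.2, using perfect schemes on the $k_1$ levels below each selected boundary.

Below the lowest scheme, the encoding of $\mathcal F_0$ is exact. Above each scheme, $h$ starts at $h_0$ and is at most $(2/3)^mh_0$ after $m$ blocks. So the error is at most $\eta/N_*$ when the next scheme is reached. At least $L/12$ blocks lie above the highest scheme, so the final error is at most $v(2/3)^{L/24}$.

This gives the conclusion of Theorem 2 for every $r\in((2/3)^{1/24},1)$. The deduction of Theorem 1(b) in Section 3 then applies unchanged. ∎
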